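# Asymptotic Normality of Series Estimators at Typical Points: Any Regressor Density on a Cube, Any Diverging o(n) Truncation Rule

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Polynomial, trigonometric, and Fourier flexible form series estimators of a regression function and its derivatives are shown to be asymptotically normal for every regressor density on a cube. The number of terms $\kappa$ may be any function of the data such that $\kappa\to\infty$ and $\kappa/n\to0$ in probability. Normality holds outside a set of evaluation points whose probability tends to zero. It is not claimed at a prescribed point. The errors are independent, with bounded fourth moments and variances bounded away from zero. The estimators are centered at the noiseless fit. Under undersmoothing they can be centered at the estimand and studentized with Eicker–White standard errors.

For fitted values, the condition $\kappa/n\to0$ is necessary. Absolute continuity cannot be dropped either: for each diverging $o(n)$ truncation sequence, polynomial series fail to be normal under some non-atomic regressor distribution. Extensions cover semiparametric regression functions and, when the density is positive almost everywhere, additive interactive regression models.

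## 1. INTRODUCTION

Andrews (1991) gave two kinds of conditions for the asymptotic normality of series estimators. The first applies to the regression function at an observed regressor and allows any bounded iid regressors. Its bound on the number of terms $\kappa$ is implicit, so one cannot tell how smooth the regression function must be. The second is explicit, but it needs a lower bound on the regressor density and allows fewer than $n^{1/4}$ terms. Andrews identified the implicit bound and the slow rates as shortcomings. He said the same of his restriction on data-dependent truncation, which follows Eastwood and Gallant (1991).

The rates have since improved. For polynomial series, Newey (1997) requires $\kappa^3/n\to0$. Belloni, Chernozhukov, Chetverikov, and Kato (2015) and Chen and Christensen (2015) require $\kappa^2\log\kappa/n\to0$ for polynomials and $\kappa\log\kappa/n\to0$ for trigonometric series. See also Gallant and Souza (1991) for the Fourier flexible form (FFF) and J. Huang (2003) for splines. These explicit rates assume a density bounded away from zero. They rest on closeness of the sample and population second moment matrices, which fails for polynomials and a uniform regressor when $\kappa=n^\omega$ with $\omega>1/2$ (Xu and Zhang (2024)). For data-dependent truncation, Kang (2021) retains conditions of this type and enlarges the critical value.

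This paper removes the restrictions on the density, the rate, and the truncation rule together. Let the regressors be iid with any density on a cube in $R^d$. The density may be unbounded, and its support may be nowhere dense. Let $\hat\kappa$ be any statistic with $\hat\kappa\to\infty$ and $\hat\kappa/n\to0$ in probability. Under moment conditions on the errors, the standardized polynomial, trigonometric, and FFF estimators of any derivative, centered at the noiseless fit, are asymptotically normal at typical points. If $\hat\kappa$ undersmooths, the usual 95% intervals cover the estimand on a set whose probability converges to .95. Two converses show that neither $\kappa/n\to0$ nor absolute continuity can be removed.

"Typical" means outside a set whose probability under the regressor distribution tends to zero. This is weaker than the conclusion at a prescribed point that the papers above obtain under their stronger assumptions. Coverage across points has been studied for other estimators by Wahba (1983), Nychka (1988), Hall and Horowitz (2013), and Cai, Low, and Ma (2014). Integrals of the regression function are not treated here.

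The main proof does not use the population second moment matrix, and it allows the largest leverage to tend to one. It has three steps:

1. For any design, most of the squared mass of the hat matrix joins nearby observations.
2. Near a typical observation, all leverages are small.
3. The empirical distribution of the t-statistics concentrates so tightly that no choice of $\kappa$ can move it.

The first step adapts the peaking polynomials of Máté, Nevai, and Totik (1991) and the kernel comparison of Lubinsky (2009). It is an averaged form of the Nevai condition (Breuer, Last, and Simon (2010)). The second uses a vector-valued version of a growth estimate of Donnelly and Fefferman (1988). Related local results are those of Rakhmanov (2007) for equispaced points and X. Huang (2026) for population kernels with continuous positive densities.

Section 2 treats non-random regressors. Section 3 treats random regressors and gives the converses. Section 4 covers data-dependent truncation and contains the result just described. Section 5 considers additive interactive regression (AIR) and semiparametric models, and Section 6 considers standard errors. Proofs are in the Appendix.

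## 2. NORMAL APPROXIMATION IN THE NONPARAMETRIC REGRESSION MODEL

### 2.1. The Model, Estimands, and Estimators

The observations satisfy

$$Y_i=g(x_i)+U_i,\qquad x_i\in\mathcal X=[-\pi,\pi]^d,\qquad i=1,\dots,n.\tag{2.1}$$

In this section the regressors are non-random and may form a triangular array.

Let $\deg(b)$ be the $\ell^1$, $\ell^2$, or $\ell^\infty$ norm of an integer vector $b$. For polynomial series, let $\mathcal P_k$ be the span of the monomials $x^b$ with $\deg(b)\le k$. For trigonometric and FFF series, let it be the span of $\cos(b'x)$ and $\sin(b'x)$ with $\deg(b)\le k$. In each case $\mathcal P_k\mathcal P_u\subset\mathcal P_{k+u}$ and $\dim\mathcal P_k=ck^d+O(k^{d-1})$ for some $c>0$. Let $\mathcal Q$ be the polynomials of total degree at most two in the FFF case, and $\{0\}$ otherwise.

The first $\kappa$ series functions span a $\kappa$-dimensional space $V_\kappa$. They are ordered by degree: for each large $\kappa$ there is $k=k(\kappa)$ with

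$$\mathcal P_k\subset V_\kappa\subset\mathcal P_{k+1}+\mathcal Q.\tag{2.2}$$

Thus $\kappa\asymp k^d$. We consider all $\kappa$ in $\mathcal K_n=\{\underline\kappa_n,\dots,\bar\kappa_n\}$.

Let $Z$ be the $n\times\kappa$ regressor matrix and $H=H(\kappa)$ the projection onto its column space. Let $\Pi_\kappa y\in V_\kappa$ be the least squares fit to $y\in R^n$. The series estimator is $\hat g=\Pi_\kappa Y$, and the noiseless fit is $\bar g=\Pi_\kappa(Y-U)$.

Fix a multi-index $\lambda$, possibly zero, and put $|\lambda|=\sum_l\lambda_l$ and $\gamma=|\lambda|/d$. The estimands are $D^\lambda g(\xi_j)$ for points $\xi_j\in\mathcal X$, where $j$ ranges over a set $J\subset\{1,\dots,n\}$. The leading case is $J=\{1,\dots,n\}$ and $\xi_j=x_j$. Define the weight matrix $W=W(\kappa)$ by

$$(Wy)_j=\kappa^{-\gamma}D^\lambda(\Pi_\kappa y)(\xi_j),\qquad j\in J.\tag{2.3}$$

For a matrix $B$, write $B_j$ for its $j$th row, $\|B\|$ for its operator norm, and $\|B\|_F$ for its Frobenius norm. Let $\sigma_i^2=EU_i^2$ and $s_j^2=\sum_iW_{ji}^2\sigma_i^2$. The standardized estimators are

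$$S_j(\kappa)=\frac{D^\lambda(\hat g-\bar g)(\xi_j)}{\kappa^\gamma s_j},\qquad T_j(\kappa)=\frac{D^\lambda(\hat g-g)(\xi_j)}{\kappa^\gamma s_j}.\tag{2.4}$$

Undefined ratios are set to zero. The size of the bias is measured by

$$\beta_n^2(\kappa)=\inf_{p\in V_\kappa}\frac1\kappa\Big[\sum_{i=1}^n(g-p)(x_i)^2+\kappa^{-2\gamma}\sum_{j\in J}\big(D^\lambda(g-p)(\xi_j)\big)^2\Big].\tag{2.5}$$

Given any sequence $b_n\to0$, the undersmoothing values of $\kappa$ are $\mathcal K_n^0=\{\kappa\in\mathcal K_n:\beta_n(\kappa)\le b_n\}$.

### 2.2. Assumptions and Results

Throughout, $\underline\kappa_n\to\infty$ and $\liminf|J|/n>0$. Assumption B is a general condition that can be checked for any series. Assumption C is a primitive sufficient condition for it.

**ASSUMPTION A:** The $U_i$ are independent with mean zero, $\inf\sigma_i^2>0$, and $\sup EU_i^4<\infty$.

**ASSUMPTION B:** For $n$ large, $Z$ has full column rank for all $\kappa\in\mathcal K_n$. For each $\epsilon>0$ there is $\Lambda<\infty$ such that, for $n$ large, every $\kappa\in\mathcal K_n$, and every matrix $B$ with $n$ rows, each of the following holds for all but $\epsilon n$ indices $j\in J$:

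(i) $\|(WB)_j\|\le\Lambda\|(HB)_j\|$;

(ii) $\|W_j\|^2\ge\kappa/(\Lambda n)$;

(iii) $\sum_iH_{ji}^2H_{ii}\le\epsilon\kappa/n$.

The exceptional indices may depend on $\kappa$ and $B$.

**ASSUMPTION C:** There are integers $m=m_n$ with $m^d/\bar\kappa_n\to\infty$ such that, when $\mathcal X$ is divided into $m^d$ congruent cubic cells:

(i) for each $\epsilon>0$ there is $M<\infty$ such that, for $n$ large, at most $\epsilon n$ of the points $\{x_j:j\in J\}$ lie in *crowded* cells, meaning cells that contain more than $Mn/m^d$ of them;

(ii) $\xi_j$ lies in the same cell as $x_j$ for all but $o(n)$ indices $j\in J$.

Let $\Phi$ be the standard normal distribution function.

**THEOREM 1:** *(a) Under Assumptions A and B, for any series,*

$$\max_{\kappa\in\mathcal K_n}\ \sup_t\Big|\frac1{|J|}\sum_{j\in J}1\big(S_j(\kappa)\le t\big)-\Phi(t)\Big|\xrightarrow{p}0.$$

*(b) Under Assumptions A and B, the same holds with $T_j$ and $\mathcal K_n^0$ in place of $S_j$ and $\mathcal K_n$.*

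*(c) For polynomial, trigonometric, and FFF series, Assumption C implies Assumption B.*

**COMMENTS:** 1. The smoothness requirement is explicit. Suppose $g$ extends to a function of Hölder smoothness $s>|\lambda|$ on $R^d$, periodic in the trigonometric and FFF cases. Jackson's theorem gives $\beta_n^2(\kappa)=O(n\kappa^{-1-2s/d})$. Hence $\kappa$ undersmooths as soon as $\kappa/n^{d/(2s+d)}\to\infty$. This is compatible with $\kappa=o(n)$ for every $s>|\lambda|$.

2. The largest leverage need not be small. Take a uniform scalar regressor and polynomial series with $\kappa=n^\omega$, $1/2<\omega<1$. Consider the Chebyshev polynomial of the interval spanned by all observations but the largest. At the largest observation its logarithm is of order $\kappa/\sqrt n$. The leverage of that observation therefore tends to one.

### 2.3. Discussion of the Assumptions

Assumption B(iii) replaces the usual condition $\max_iH_{ii}\to0$. It asks only that a typical fitted value put little weight on observations of high leverage. Assumption B(i) is automatic when $\lambda=0$ and $\xi_j=x_j$, since then $W_j=H_j$.

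Assumption C(i) is a sample version of absolute continuity. It bounds cell counts only from above, and it leaves the regressors outside $J$ unrestricted. It implies $m^d=O(n)$, because some uncrowded cell is occupied. Consequently it implies $\bar\kappa_n/n\to0$.

## 3. RANDOM REGRESSORS

**ASSUMPTION D:** The pairs $(X_i,U_i)$ are iid, $E(U_i|X_i)=0$, $E(U_i^2|X_i)$ is bounded away from zero, and $E(U_i^4|X_i)$ is bounded. The distribution $\mu$ of $X_i$ is any distribution on $\mathcal X$ with a non-zero absolutely continuous part.

Let $\nu$ be that part, normalized to have mass one. Let $J$ index the observations that fall outside a fixed Lebesgue null set carrying the singular part. If $\mu$ has a density, then $\nu=\mu$ and $J=\{1,\dots,n\}$.

**THEOREM 2:** *Suppose Assumption D holds and $\bar\kappa_n/n\to0$. Then Assumption C holds with probability one in each of two cases: (a) $\xi_j=X_j$; (b) the $\xi_j$ are a suitable rearrangement of $|J|$ iid draws from $\nu$ that are independent of the data.*

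The next result shows that the two remaining restrictions are needed.

**THEOREM 3:** *Let $\lambda=0$, $J=\{1,\dots,n\}$, and $\xi_j=x_j$. Let the errors be iid, equal to $\pm1$ with probability $1/2$, and independent of the regressors.*

*(a) For any series and any regressors such that $Z$ has rank $\kappa_n$, the conclusion of Theorem 1(a) with $\mathcal K_n=\{\kappa_n\}$ implies $\kappa_n/n\to0$.*

*(b) Consider polynomial series with $d=1$. For every sequence with $\kappa_n\to\infty$ and $\kappa_n/n\to0$, there is a non-atomic distribution on $\mathcal X$ such that, with iid regressors from it, $S_1(\kappa_n)$ does not converge in distribution to $N(0,1)$.*

**COMMENT:** Andrews (1991) shows that each bounded regressor distribution has some valid truncation sequence. By part (b), his implicit bound cannot be replaced by a single explicit sequence that serves all distributions. By Theorems 1 and 2 and exchangeability, every diverging $o(n)$ sequence serves all absolutely continuous ones.

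## 4. DATA-DEPENDENT TRUNCATION

Let $\hat\kappa$ be any integer-valued function of the data. Write $S(x,\kappa)$ and $T(x,\kappa)$ for the statistics (2.4) evaluated at $x$ rather than $\xi_j$. Define

$$\alpha(\kappa)=\inf_{p\in V_\kappa}\ \sup_{\operatorname{supp}\mu}\big(|g-p|+\kappa^{-\gamma}|D^\lambda(g-p)|\big).$$

**THEOREM 4:** *(a) Under Assumptions A and B, if $P(\hat\kappa\in\mathcal K_n)\to1$, then*

$$\frac1{|J|}\sum_{j\in J}\sup_t\big|P(S_j(\hat\kappa)\le t)-\Phi(t)\big|\to0.$$

*The same holds for $T_j$ if $P(\hat\kappa\in\mathcal K_n^0)\to1$.*

*(b) Consider polynomial, trigonometric, or FFF series under Assumption D. If $\hat\kappa\xrightarrow{p}\infty$ and $\hat\kappa/n\xrightarrow{p}0$, then*

$$\int\sup_t\big|P(S(x,\hat\kappa)\le t)-\Phi(t)\big|\,d\nu(x)\to0,\tag{4.1}$$

$$\sup_t\big|\nu\{x:S(x,\hat\kappa)\le t\}-\Phi(t)\big|\xrightarrow{p}0.\tag{4.2}$$

*If also $n\alpha^2(\hat\kappa)/\hat\kappa\xrightarrow{p}0$, then (4.1) and (4.2) hold for $T$.*

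**COMMENTS:** 1. No stability of $\hat\kappa$ is assumed. It may come from cross-validation, $C_p$, sequential tests, or an informal search. At typical points, bias is the only obstacle to normal inference after such a choice.

2. Some exceptional points are unavoidable, because the rule may be designed to maximize the t-statistic at a given point. Protecting a prescribed point calls for the adjustments of Armstrong and Kolesár (2018) and Kang (2021). Theorem 4 shows that no rule can distort a non-vanishing fraction of the points.

## 5. AIR AND SEMIPARAMETRIC REGRESSION MODELS

### 5.1. Additive Interactive Regression Models

In an AIR model of order $r$, $g$ is a sum of functions of at most $r$ coordinates each. Let $\mathcal P_k^{(r)}$ be defined as $\mathcal P_k$, using only vectors $b$ with at most $r$ non-zero entries. Suppose $\mathcal P_k^{(r)}\subset V_\kappa\subset\mathcal P_{k+1}^{(r)}$, so that $\kappa\asymp k^r$. Let $\lambda$ have at most $r$ non-zero entries, and set $\gamma=|\lambda|/r$.

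**THEOREM 5:** *Consider polynomial or trigonometric AIR series with $\xi_j=X_j$. Suppose Assumption D holds, $\mu$ has a density that is positive almost everywhere on $\mathcal X$, and $\bar\kappa_n/n\to0$. Then the conclusions of Theorems 1(a), 1(b), and 4(a) hold.*

### 5.2. Semiparametric Regression Models

Suppose Assumption B holds with $W_j=H_j$. Add $q_n=o(\underline\kappa_n)$ arbitrary linear regressors, preserving full rank, and take the estimands to be the values of the whole regression function at the observations. Then Assumption B continues to hold.

Indeed, the new hat matrix is $H+N$, where $N$ is a projection of rank $q_n$. Parts (i) and (ii) are immediate. For part (iii),

$$\sum_i(H+N)_{ji}^2(H+N)_{ii}\le2\sum_iH_{ji}^2H_{ii}+2\sum_iH_{ji}^2N_{ii}+2N_{jj},$$

and the last two terms sum over $j$ to at most $4q_n=o(\kappa)$. Thus Theorems 1(a), 1(b), and 4(a) apply.

## 6. VARIANCE ESTIMATION

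Let $\hat U=(I-H)Y$. The Eicker–White estimator of $s_j^2$ is $\hat s_j^2=\sum_iW_{ji}^2\hat U_i^2$. Let $\hat T_j$ be $T_j$ with $\hat s_j$ in place of $s_j$.

**THEOREM 6:** *Under Assumptions A and B, for each $\epsilon>0$,*

$$\max_{\kappa\in\mathcal K_n^0}\frac1n\#\{j\in J:|\hat s_j/s_j-1|>\epsilon\}\xrightarrow{p}0.$$

*Moreover, $\hat T$ can replace $T$ in Theorems 1, 4, and 5.*

**COMMENT:** By (4.2), the conventional intervals based on an undersmoothing $\hat\kappa$ cover $D^\lambda g$ on a set whose $\nu$-measure converges in probability to the nominal level. Variance estimators that divide $\hat U_i$ by a power of $1-H_{ii}$ give wider intervals, so their coverage is asymptotically at least nominal.

## APPENDIX

Below, $C$ denotes constants that do not depend on $n$ or $\kappa$, and $\circ$ is the entrywise product. We use the Efron–Stein inequality: $\operatorname{Var}F\le\sum_iE(F-F^{(i)})^2$ whenever $F^{(i)}$ does not depend on $U_i$. We also use the bound $\operatorname{Var}(U'AU)\le C\|A\|\operatorname{tr}A$ for positive semidefinite $A$, which holds under Assumption A.

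Assumption B(i) and Markov's inequality give the following. For $n$ large, every $\kappa\in\mathcal K_n$, and every $B$,

$$\|(WB)_j\|^2\le C_\epsilon\|HB\|_F^2/n\quad\text{for all but }\epsilon n\text{ indices }j\in J.\tag{A.1}$$

This statement is deterministic, so it also applies to matrices $B$ that depend on $U$.

**LEMMA A-1:** *Under Assumption B, for each $\epsilon>0$ there are $C$ and $\eta_n\to0$ with the following property. For $n$ large and each $\kappa\in\mathcal K_n$ there is a non-random $G=G(\kappa)\subset J$ with $|J\setminus G|\le\epsilon n$ such that*

$$\frac{\kappa}{Cn}\le\|W_j\|^2\le\frac{C\kappa}n,\qquad\sum_iW_{ji}^2H_{ii}\le\frac{\eta_n\kappa}n\qquad(j\in G),$$

*and the matrix $W_G$ formed by these rows satisfies $\|W_G\|^2\le C\kappa^{1/2}$.*

**PROOF:** The bounds on $\|W_j\|$ follow from B(ii) and from (A.1) with $B=I$. Assumption B(iii) remains true when $\epsilon$ is replaced by a sequence tending slowly to zero. The next bound therefore follows from B(i) with $B=\operatorname{diag}(H_{ii}^{1/2})$. This gives a set $G_0$ omitting at most $\epsilon n/2$ indices, with $\|W_{G_0}\|_F^2\le C\kappa$.

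Let $N$ project onto the right singular vectors of $W_{G_0}$ whose squared singular values exceed $\kappa^{1/2}$. Its rank is at most $C\kappa^{1/2}$. By (A.1) with $B=N$, deleting another $\epsilon n/2$ indices leaves a set $G$ with $\|W_GN\|_F^2\le C\kappa^{1/2}$. Then $\|W_G\|\le\|W_GN\|_F+\|W_{G_0}(I-N)\|\le C\kappa^{1/4}$. ∎

Fix a twice continuously differentiable $\varphi$ with compact support, and non-random weights $\omega_j\in[-1,1]$ that may depend on $n$. Put $\varphi_0=\varphi-\int\varphi\,d\Phi$ and

$$F_1=\frac1n\sum_{j\in G}\omega_j\varphi_0(S_j),\quad F_2=\frac1\kappa\sum_{j\in G}\big|\|W_j\circ U\|^2-s_j^2\big|,\quad F_3=\frac1\kappa\sum_{j\in G}\|W_j\circ HU\|^2.$$

**LEMMA A-2:** *Under Assumptions A and B, each of $F_1,F_2,F_3$ has mean tending to zero uniformly over $\mathcal K_n$, and variance at most $C\kappa^{-1/2}$.*

**PROOF:** Let $e_i=\sum_{j\in G}W_{ji}^2$. Lemma A-1 gives $\max_ie_i\le C\kappa^{1/2}$ and $\sum_ie_i\le C\kappa$, so $\sum_ie_i^2\le C\kappa^{3/2}$. Since $W=WH$, we have $W_{ji}^2\le\|W_j\|^2H_{ii}$. Hence

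$$\sum_iW_{ji}^4\le C\eta_n(\kappa/n)^2\qquad(j\in G).$$

Lyapunov's theorem now gives $EF_1\to0$ uniformly, and the Cauchy–Schwarz inequality gives $EF_2\le C\eta_n^{1/2}$.

Replacing $U_i^2$ by $\sigma_i^2$ changes $F_2$ by at most $e_i|U_i^2-\sigma_i^2|/\kappa$. So $\operatorname{Var}F_2\le C\sum_ie_i^2/\kappa^2\le C\kappa^{-1/2}$.

Next, $\kappa F_3=U'H\operatorname{diag}(e)HU$. This matrix has trace $\sum_ie_iH_{ii}\le\eta_n\kappa$ and norm at most $C\kappa^{1/2}$. Both claims for $F_3$ follow.

Finally, regard $F_1$ as a function of $U$. Since $S_j=(WU)_j/s_j$ and $s_j^2\ge\kappa/(Cn)$, we have everywhere

$$\|\nabla F_1\|^2\le C\|W_G\|^2/\kappa\le C\kappa^{-1/2},\qquad|\partial_i^2F_1|\le Ce_i/\kappa.$$

Let $U^{(i)}$ be $U$ with its $i$th entry set to zero. Taylor's theorem and independence give

$$E\big(F_1(U)-F_1(U^{(i)})\big)^2\le CE\big(\partial_iF_1(U^{(i)})\big)^2+Ce_i^2/\kappa^2\le CE\big(\partial_iF_1(U)\big)^2+Ce_i^2/\kappa^2.$$

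Summing over $i$ bounds $\operatorname{Var}F_1$. ∎

**PROOF OF THEOREMS 1(a), 1(b), 4(a), AND 6:** Let $\Theta_j$ stand for $S_j$, $T_j$, or $\hat T_j$. The range of $\kappa$ is $\mathcal K_n$ in the first case and $\mathcal K_n^0$ in the other two. We first show that

$$\max_\kappa\Big|\frac1n\sum_{j\in J}\omega_j\varphi_0(\Theta_j(\kappa))\Big|\xrightarrow{p}0.\tag{A.2}$$

Fix $\epsilon$, and then $\delta\in(0,1)$. Form a grid by $\kappa_0=\underline\kappa_n$ and $\kappa_{l+1}=\min\{\bar\kappa_n,\lfloor(1+\delta)\kappa_l\rfloor\}$, stopping at $\bar\kappa_n$. Because $\underline\kappa_n\to\infty$, we have $\sum_l\kappa_l^{-1/2}\to0$.

Let $\Delta_l=H(\kappa_{l+1})-H(\kappa_l)$, with $\Delta_l=0$ at the last grid point. This is a projection of rank at most $\delta\kappa_l$. The quadratic form

$$\Psi_l=U'\Delta_lU+\sum_i(\Delta_l)_{ii}\big((I-H(\kappa_l))U\big)_i^2$$

has a matrix with norm at most 2 and trace at most $2\delta\kappa_l$. By Lemma A-2, Chebyshev's inequality, and a union bound, with probability tending to one,

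$$|F_1|,F_2,F_3\le\delta\quad\text{and}\quad\Psi_l\le C\delta\kappa_l\quad\text{at every grid point.}\tag{A.3}$$

Work on this event. Given $\kappa$, let $\kappa_l$ be the largest grid point not exceeding it. Put

$$\tilde H=H(\kappa_l),\quad\Delta=H-\tilde H,\quad\tilde U=(I-\tilde H)U,\quad\tilde W=W\tilde H=(\kappa_l/\kappa)^\gamma W(\kappa_l).$$

Then $\Delta_l-\Delta$ is positive semidefinite and $W-\tilde W=W\Delta$. With $\tilde s_j=\|\tilde W_j\circ\sigma\|$, we have $S_j(\kappa_l)=(\tilde WU)_j/\tilde s_j$.

If $\kappa\in\mathcal K_n^0$ and $n$ is large, choose $p\in V_\kappa$ for which the bracket in (2.5) is at most $\delta\kappa$. Let $v_i=(g-p)(x_i)$. Then

$$\kappa^{-\gamma}D^\lambda(\hat g-g)(\xi_j)=(\tilde WU)_j+(W\Delta U)_j+(Wv)_j-\kappa^{-\gamma}D^\lambda(g-p)(\xi_j),\tag{A.4}$$

and $\hat U-\tilde U=-\Delta U+(I-H)v$.

Apply (A.1) to

$$B_1=\Delta U,\quad B_2=\Delta,\quad B_3=v,\quad B_4=\operatorname{diag}(\hat U)-\tilde H\operatorname{diag}(\tilde U).$$

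Only the first two are needed for $S_j$. Each satisfies $\|HB\|_F^2\le C\delta\kappa$. For $B_4$ this follows from (A.3) and the identity $HB_4=H\operatorname{diag}(\hat U-\tilde U)+\Delta\operatorname{diag}(\tilde U)$. For the denominators, $|s_j-\tilde s_j|\le C\|(WB_2)_j\|$ and

$$|\hat s_j-\tilde s_j|\le\|(WB_4)_j\|+\|\tilde W_j\circ\tilde HU\|+\big|\|\tilde W_j\circ U\|^2-\tilde s_j^2\big|^{1/2}.$$

Markov's inequality controls the last two terms here, by (A.3). It also controls the last term of (A.4), by the choice of $p$. In addition, $\tilde s_j^2\ge\kappa/(C_\epsilon n)$ on $G(\kappa_l)$.

Consequently, for all but $8\epsilon n$ indices, the numerator and denominator of $\Theta_j(\kappa)$, divided by $\kappa^\gamma$, differ from $(\tilde WU)_j$ and $\tilde s_j$ by at most $C_\epsilon\delta^{1/2}\tilde s_j$. The constant does not depend on $\delta$. This proves the first assertion of Theorem 6.

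Since $\varphi$ has compact support, for small $\delta$ these indices satisfy $|\varphi(\Theta_j(\kappa))-\varphi(S_j(\kappa_l))|\le C_\varphi C_\epsilon\delta^{1/2}$. The left side of (A.2) is therefore at most $\delta+C_\varphi(\epsilon+C_\epsilon\delta^{1/2})$. Letting $\delta\to0$ and then $\epsilon\to0$ proves (A.2).

For each $\epsilon$ there are finitely many functions $\varphi$ such that every distribution function $F$ satisfies

$$\sup_t|F(t)-\Phi(t)|\le\epsilon+\sum_\varphi\Big|\int\varphi_0\,dF\Big|.$$

To obtain them, approximate from below the indicators of $(-\infty,t]$ and $(t,\infty)$ for $t$ in a fine finite grid.

Taking $\omega_j=1$ in (A.2) now gives Theorem 1(a) and (b). For Theorem 4(a), let $\omega_j$ be the sign of $E\varphi_0(\Theta_j(\hat\kappa))$. Then (A.2) and bounded convergence give $n^{-1}\sum_j|E\varphi_0(\Theta_j(\hat\kappa))|\to0$, which suffices. These arguments cover $\hat T$, as do the proofs of Theorems 4(b) and 5 below. ∎

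The proof of Theorem 1(c) uses three lemmas. For a finite vector $\mathbf p$ of entire functions, let

$$\mathbf p^\#(x,t)=\sup\{\|\mathbf p(z)\|:z\in\mathbb C^d,\ |z-x|_\infty\le t\}.$$

It is essential that the constants below do not depend on the length of $\mathbf p$.

**LEMMA A-3:** *For $\epsilon\in(0,1)$ and $R\ge1$ there is $\Lambda$ such that, for every $k\ge1$ and every finite vector $\mathbf p$ of functions in $\mathcal P_{k+1}+\mathcal Q$,*

$$\mathbf p^\#(x,R/k)\le\Lambda\|\mathbf p(x)\|\tag{A.5}$$

*for all $x\in\mathcal X$ outside a set of Lebesgue measure at most $\epsilon$.*

**PROOF:** Steps 1–3 prove (A.5) for vectors of complex algebraic polynomials of degree at most $k$ in each variable.

*Step 1: one polynomial in one variable.* Let $h$ have roots $a_l$. Since $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$,

$$|h(x+\zeta)|\le|h(x)|\exp\Big(|\zeta|\Big|\sum_l\frac1{x-a_l}\Big|+\frac{|\zeta|^2}2\sum_l\frac1{|x-a_l|^2}\Big).$$

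For at most $k$ complex numbers $a_l$, the set of real $x$ with $|\sum_l(x-a_l)^{-1}|>t$ has measure at most $Ck/t$, where $C$ is absolute. This is the classical weak-type inequality for logarithmic derivatives; see Borwein and Erdélyi (1995, Section 5.6). So the first sum is at most $Ck/\epsilon$ outside a set of measure $\epsilon$.

Next delete the intervals $|x-\operatorname{Re}a_l|<\epsilon/k$. Over the remaining set, the second sum has integral at most $2k^2/\epsilon$. It is therefore at most $2k^2/\epsilon^2$ outside a set of total measure $3\epsilon$. This gives (A.5) after renaming $\epsilon$.

*Step 2: a vector in one variable.* Let $\mathbf p\ne0$. Factor the non-negative polynomial $\|\mathbf p(x)\|^2$ as $|h(x)|^2$, where $h$ has no roots in the open upper half-plane. The rational vector $\mathbf p/h$ is bounded in that half-plane and has norm one on the real line. The maximum principle gives $\|\mathbf p(z)\|\le|h(z)|$ there. Likewise $\|\mathbf p(z)\|\le|h(\bar z)|$ in the lower half-plane. Now apply Step 1 to $h$.

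*Step 3: several variables.* Let $t=2R/k$ and let $w$ be a primitive $(k+1)$th root of unity. Put $\mathbf p_0=\mathbf p$. Form $\mathbf p_l$ by stacking the $k+1$ translates of $\mathbf p_{l-1}$ by $t,tw,\dots,tw^k$ in coordinate $l$, and dividing by $(k+1)^{1/2}$.

By Step 2 and Fubini's theorem, $\|\mathbf p_l(x)\|\le C\|\mathbf p_{l-1}(x)\|$ for $l=1,\dots,d$ outside a subset of $\mathcal X$ of measure $\epsilon$. The discrete Parseval identity gives

$$\|\mathbf p_d(x)\|^2=\sum_bt^{2|b|}\|D^b\mathbf p(x)/b!\|^2.$$

By Taylor's formula and the Cauchy–Schwarz inequality, $\mathbf p^\#(x,t/2)\le(4/3)^{d/2}\|\mathbf p_d(x)\|$. This proves (A.5) for polynomials.

*Step 4: the three families.* Every $p\in\mathcal P_{k+1}+\mathcal Q$ satisfies

$$|p(z)|\le\exp\{Ck(1+|z|_\infty)\}\max_{\mathcal X}|p|.\tag{A.6}$$

For algebraic and trigonometric polynomials this is Bernstein's growth inequality, applied in each coordinate.

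In the FFF case, consider the frequencies with one or two entries equal to $k+2$ and the others zero. The Fourier coefficients of $p$ at these frequencies come from its quadratic part alone. At the corresponding frequency, the coefficients of $x_l$, $x_l^2$, and $x_lx_{l'}$ are, up to sign, $i/(k+2)$, $2/(k+2)^2$, and $1/(k+2)^2$. So each non-constant coefficient of the quadratic part is at most $(k+2)^2\max_{\mathcal X}|p|$ in absolute value. Subtracting those terms reduces (A.6) to the trigonometric case.

Applied to linear combinations, (A.6) extends to vectors with an extra factor $\sqrt2$. Normalize $\max_{\mathcal X}\|\mathbf p\|=1$. For an integer $L\ge2$, let $\mathbf p_*$ be the Taylor polynomial of $\mathbf p$ at zero of total degree $Lk$. Cauchy's estimate for $\zeta\mapsto\mathbf p(\zeta z)$ on $|\zeta|=L$ gives

$$\|\mathbf p(z)-\mathbf p_*(z)\|\le(C_R/L)^{Lk}\quad\text{for }|z|_\infty\le\pi+R.\tag{A.7}$$

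Put $\theta=\epsilon/(4d(2\pi)^d)$ and fix $L$ with $C_R/L\le\theta/4$.

The inequality of Brudnyi and Ganzburg (1973) states that a polynomial $h$ of total degree at most $u$ satisfies $\max_{\mathcal X}|h|\le(4d(2\pi)^d/|A|)^u\sup_A|h|$ for every $A\subset\mathcal X$ of measure $|A|>0$. Apply it to $\|\mathbf p_*\|^2$, whose maximum is at least $1/4$. It shows that $\|\mathbf p_*(x)\|\ge\theta^{Lk}/2$ outside a set of measure $\epsilon$.

At such $x$, the error in (A.7) is at most $\|\mathbf p_*(x)\|/2$. Step 3, applied to $\mathbf p_*$ with $Lk$ and $LR$ in place of $k$ and $R$, now gives (A.5) for $\mathbf p$ outside a set of measure $2\epsilon$. ∎

**LEMMA A-4:** *Under Assumption C, for $\epsilon>0$ and $R\ge1$ there is $\Lambda$ such that, for $n$ large, every $\kappa\in\mathcal K_n$, and every finite vector $\mathbf p$ of functions in $V_\kappa$, inequality (A.5) holds at $x_j$ for all but $\epsilon n$ indices $j\in J$.*

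**PROOF:** Take $M$ from C(i) for $\epsilon/2$. Apply Lemma A-3 with radius $R+1$ and exceptional measure at most $\epsilon(2\pi)^d/(2M)$. Call the resulting constant $\Lambda_0$.

Suppose a cell contains a non-exceptional point $x$, and let $y$ be any point of that cell. Since $k/m\to0$ uniformly, Cauchy's estimate gives, for $n$ large,

$$\|\mathbf p(y)-\mathbf p(x)\|\le C(k/m)\Lambda_0\|\mathbf p(x)\|\le\|\mathbf p(x)\|/2.$$

So (A.5) holds at $y$ with constant $2\Lambda_0$. The other cells lie inside the exceptional set, and there are at most $\epsilon m^d/(2M)$ of them. The uncrowded ones among them contain at most $\epsilon n/2$ points. ∎

Let $\rho$ be the sup-norm distance, computed modulo $2\pi$ for trigonometric and FFF series.

**LEMMA A-5:** *For integers $u\ge0$, $a\ge1$ and $x\in\mathcal X$, there is $q\in\mathcal P_u$ with $q(x)=1$ and $|q(y)|\le\min\{1,C_a(1+u\rho(x,y))^{-a}\}$ on $\mathcal X$.*

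**PROOF:** Let $v=\lfloor u/(2da)\rfloor$ and

$$q(y)=\prod_{l=1}^d\Big(\frac{\sin((2v+1)\theta_l)}{(2v+1)\sin\theta_l}\Big)^a.$$

Take $\theta_l=(y_l-x_l)/2$ in the trigonometric case and $\sin\theta_l=(y_l-x_l)/(2\pi)$ in the polynomial case. Each ratio has degree at most $2v$ and absolute value at most $\min\{1,1/((2v+1)|\sin\theta_l|)\}$. ∎

**PROOF OF THEOREM 1(c):** *Rank.* If $p\in V_\kappa$ vanishes at every $x_i$, Lemma A-4 shows that it vanishes near some $x_j$. Hence $p=0$.

*Assumption B(i).* Let $\mathbf p$ consist of the least squares fits to the columns of $B$. Then $\mathbf p(x_j)=(HB)_j$ and $\kappa^{-\gamma}D^\lambda\mathbf p(\xi_j)=(WB)_j$. If $\xi_j$ and $x_j$ share a cell, Cauchy's estimate gives $\|D^\lambda\mathbf p(\xi_j)\|\le\lambda!\,k^{|\lambda|}\mathbf p^\#(x_j,2/k)$. Apply Lemma A-4 and $k^{|\lambda|}\asymp\kappa^\gamma$.

*Assumption B(ii).* Take $q_j\in\mathcal P_{k-|\lambda|}$ from Lemma A-5, centered at $\xi_j$, with $a=|\lambda|+d+1$. Put

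$$p_j(y)=q_j(y)\prod_l\big(k\,\tau(y_l-\xi_{jl})\big)^{\lambda_l},$$

where $\tau(t)=t$ for polynomials and $\tau(t)=\sin t$ otherwise. Then $p_j\in\mathcal P_k$ and $|p_j(y)|\le C(1+k\rho(\xi_j,y))^{-d-1}$. Also

$$\sum_iW_{ji}p_j(x_i)=\kappa^{-\gamma}D^\lambda p_j(\xi_j)=\kappa^{-\gamma}\lambda!\,k^{|\lambda|}\ge1/C.\tag{A.8}$$

Let $J'$ contain the indices for which $\xi_j$ and $x_j$ share an uncrowded cell. Summing over cells gives $\sum_{j\in J'}p_j(y)^2\le CMn/k^d$ for every $y\in\mathcal X$. Sum this over $y=x_1,\dots,x_n$ and use Markov's inequality. For all but $\epsilon n$ indices in $J'$, we obtain $\sum_ip_j(x_i)^2\le CMn/(\epsilon\kappa)$. The Cauchy–Schwarz inequality in (A.8) then gives B(ii).

*Assumption B(iii).* Fix $R\ge1$ and let $u=\lceil kR^{-1/2}\rceil$. Let $H^-$ be the hat matrix of $\mathcal P_{k-u}$. For each $j\le n$, take $q_j\in\mathcal P_u$ from Lemma A-5, centered at $x_j$, with $a=1$. Define a vector $v$ by $v_i=q_j(x_i)H^-_{ji}$.

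Because $\mathcal P_u\mathcal P_{k-u}\subset V_\kappa$, we have $Hv=v$. Also $v_j=H^-_{jj}$ and $\|v\|^2\le H^-_{jj}$. Therefore

$$\|H_j-v\|^2=H_{jj}-2v_j+\|v\|^2\le H_{jj}-H^-_{jj}.$$

If $\rho(x_i,x_j)>R/k$, then $v_i^2\le CR^{-1}(H^-_{ji})^2$. Summing over $j$ gives

$$\sum_{i,j:\ \rho(x_i,x_j)>R/k}H_{ji}^2\le2(\kappa-\dim\mathcal P_{k-u})+C\kappa/R\le C\kappa(R^{-1/2}+k^{-1}).\tag{A.9}$$

Choose $R$ so that, for $n$ large, this is at most $\epsilon^2\kappa/8$. The distant observations then contribute at most $\epsilon\kappa/(2n)$ to the sum in B(iii), except for $\epsilon n/4$ indices.

It remains to treat the nearby observations. Discard the $j$ for which $x_j$ lies within $R/k$ of the boundary of $\mathcal X$. By C(i), there are at most $\epsilon n/4$ of these for $n$ large. For the other $j$, $\rho(x_i,x_j)\le R/k$ implies $|x_i-x_j|_\infty\le R/k$.

Apply Lemma A-4 to a basis $\mathbf p$ of $V_\kappa$ with $\sum_i\mathbf p(x_i)\mathbf p(x_i)'=I$, so that $\|\mathbf p(x_i)\|^2=H_{ii}$. Outside another $\epsilon n/4$ indices, every nearby $i$ has $H_{ii}\le\Lambda^2H_{jj}$. The nearby observations then contribute at most $\Lambda^2H_{jj}^2$.

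Finally, $H_{jj}\le4\kappa/(\epsilon n)$ except for $\epsilon n/4$ indices. Since $\bar\kappa_n/n\to0$, the remaining indices satisfy $\Lambda^2H_{jj}^2\le\epsilon\kappa/(2n)$ for $n$ large. ∎

**PROOF OF THEOREM 2:** Take $m=\lceil(n\bar\kappa_n)^{1/(2d)}\rceil$, so that $m^d/\bar\kappa_n\to\infty$ and $m^d/n\to0$. Condition on which observations belong to $J$. Almost surely $|J|/n$ has a positive limit, and the regressors in $J$ are iid from $\nu$.

Let $N_c$ be their count in cell $c$, and let $\Sigma_n=\sum_c\big|N_c-|J|\nu(c)\big|$. Then $E\Sigma_n\le(nm^d)^{1/2}=o(n)$. Changing one observation changes $\Sigma_n$ by at most 2. The bounded differences inequality and the Borel–Cantelli lemma give $\Sigma_n=o(n)$ almost surely.

Let $f$ be the density of $\nu$. The number of points in cells with $N_c>2Mn/m^d$ is at most

$$2\sum_c(N_c-Mn/m^d)_+\le2\Sigma_n+2n\int\big(f-M(2\pi)^{-d}\big)_+dx.$$

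The integral tends to zero as $M\to\infty$, which proves C(i).

Assumption C(ii) is trivial in case (a). In case (b), the counts $N_c'$ of the new draws obey the same bound, so $\sum_c|N_c-N_c'|=o(n)$ almost surely. Match the two samples within cells as far as possible. ∎

**PROOF OF THEOREM 3:** With these errors, $S_j=\sum_iH_{ji}U_i/H_{jj}^{1/2}$ whenever $H_{jj}>0$. Given the regressors,

$$ES_j^4=3-2\sum_iH_{ji}^4/H_{jj}^2,\qquad ES_j^6\le15.\tag{A.10}$$

So a normal limit forces the fourth moment to tend to 3.

(a) We have $ES_j^4\le3-2H_{jj}^2$ for every $j$. The average over $j$ is at most $3-2(\kappa_n/n)^2$. The conclusion of Theorem 1(a) implies that the average of the distributions of the $S_j$ converges to $\Phi$. Hence $\kappa_n/n\to0$.

(b) A *scheme* is a finite family of disjoint non-degenerate closed intervals in $\mathcal X$, with positive masses summing to one. A distribution follows the scheme if it gives each interval its mass. We show that, for all large $n$, a given scheme has a refinement with masses $O(1/\kappa_n)$ such that

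$$ES_1(\kappa_n)^4\le3-1/50\tag{A.11}$$

for every distribution that follows the refinement. Iterating along $n_1<n_2<\cdots$ and taking a weak limit then gives a distribution that follows all the schemes. It is non-atomic and satisfies (A.11) infinitely often.

Write $\kappa=\kappa_n$. Choose $\lceil\kappa/2\rceil$ distinct interior points $c_l$ of the given intervals. Share the mass of each interval equally among its points, with the numbers of points chosen so that the masses satisfy $w_l=(2+o(1))/\kappa$ uniformly. Put $v_l=nw_l\to\infty$.

Replace each of $\lfloor\kappa/2\rfloor$ of the points by a cluster of three intervals of radius $h^2$. Their centers are $c_l+hu$, with labels $u=-1,1,v_l^{1/2}$. Their masses are $(w_l-1/n)/2$, $(w_l-1/n)/2$, and $1/n$. If $\kappa$ is odd, replace the remaining point by one interval of radius $h^2$.

Let $H^\circ$ be the hat matrix of the regression on $1$ and $u$, run separately in each cluster, and on $1$ alone in the odd interval. By Hermite interpolation, a member of $V_\kappa$ can have arbitrary values at all the $c_l$ and arbitrary slopes at the $\lfloor\kappa/2\rfloor$ cluster points. Take the basis dual to these $\kappa$ conditions, and divide its slope elements by $h$. As $h\to0$, these polynomials converge, uniformly on the intervals, to the regressors that define $H^\circ$.

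There are finitely many allocations of $n$ observations to the intervals. So for $h=h(n)$ small enough, and every possible sample, the column space of $Z$ has a subspace of dimension $\operatorname{rank}H^\circ$ whose projection is within Frobenius distance 1 of $H^\circ$. Hence

$$\|H-H^\circ\|_F\le1+(\kappa-\operatorname{rank}H^\circ)^{1/2}.$$

Since $v_l\to\infty$, each cluster has full rank with probability tending uniformly to one. Thus $E\|H-H^\circ\|_F^2=o(\kappa)$. By exchangeability, $\|H_1-H_1^\circ\|^2=o_p(\kappa/n)$.

With probability tending to $e^{-1}$, observation 1 has label $\pm1$ and its cluster $l$ contains exactly one observation $i$ with label $v_l^{1/2}$. On this event the cluster has size $(1+o_p(1))v_l$, with $\sum u=o_p(v_l)$ and $\sum u^2=(2+o_p(1))v_l$. It follows that

$$H^\circ_{11}=\frac{3+o_p(1)}{2v_l},\qquad(H^\circ_{1i})^2=\frac{1+o_p(1)}{4v_l}.$$

Therefore $H_{1i}^2/H_{11}=1/6+o_p(1)$ on this event. All these estimates are uniform over distributions following the refinement. By (A.10), $ES_1^4\le3-2/(36e)+o(1)$, which gives (A.11). ∎

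**PROOF OF THEOREM 4(b):** Choose $\underline\kappa_n\to\infty$ and $\bar\kappa_n=o(n)$ with $P(\hat\kappa\in\mathcal K_n)\to1$. For $T$ and $\hat T$, also choose $b_n\to0$ with $P(2n\alpha^2(\hat\kappa)/\hat\kappa\le b_n^2)\to1$. After changing $\hat\kappa$ on an event of vanishing probability, we may assume these events are certain.

Use the evaluation points of Theorem 2(b). For them $\beta_n^2(\kappa)\le2n\alpha^2(\kappa)/\kappa$. Conditionally on all regressors and evaluation points, Assumptions A and C hold almost surely. So Theorems 1 and 4(a) apply. Their conclusions do not depend on the order of the evaluation points.

Let $d_n(x)$ be the Kolmogorov distance between $\Phi$ and the distribution of $S(x,\hat\kappa)$ given $X_1,\dots,X_n$. By Theorem 4(a), the average of $d_n$ over the new draws tends to zero almost surely. Taking expectations gives $E\int d_n\,d\nu\to0$. Jensen's inequality yields (4.1).

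Given the data, the values of $S(\cdot,\hat\kappa)$ at the new draws are iid with distribution function $t\mapsto\nu\{x:S(x,\hat\kappa)\le t\}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, their empirical distribution function is uniformly within $O_p(n^{-1/2})$ of it. Theorem 1(a) now gives (4.2). The argument for $T$ and $\hat T$ is the same. ∎

**PROOF OF THEOREM 5:** We show that, for each $\epsilon$, the requirements of Assumption B hold for some fixed $\Lambda$ with probability tending to one. Every subsequence then has a further subsequence along which Assumption B holds almost surely, and conditioning on the regressors completes the proof. Full rank holds almost surely, because the series functions are analytic and linearly independent.

*Assumption B(i).* By Lemma A-3, Cauchy's estimate, and absolute continuity, there is $\Lambda$ such that

$$\mu\{|D^\lambda p|>\Lambda\kappa^\gamma|p|\}\le\epsilon/4\quad\text{for all }p\in V_\kappa\text{ and all large }\kappa.$$

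Each of these sets has the form $\{h_1h_2>0\}$, where $h_1$ and $h_2$ belong to a fixed vector space of dimension at most $2\bar\kappa_n$. Such sets form a class of Vapnik–Chervonenkis dimension $O(\bar\kappa_n)=o(n)$. With probability tending to one, each of the displayed sets therefore contains at most $\epsilon n/2$ observations.

To pass to vectors, suppose $\|D^\lambda\mathbf p(x)\|>t\|\mathbf p(x)\|$ with $t=\Lambda\kappa^\gamma$, and let $\zeta$ be a standard normal vector. The two variables $\zeta'(D^\lambda\mathbf p(x)\pm t\mathbf p(x))$ have positive covariance. So the scalar function $\zeta'\mathbf p$ violates the bound at $x$ with probability at least $1/2$. Averaging over $\zeta$ shows that $\mathbf p$ violates it at no more than $\epsilon n$ observations.

*Assumption B(ii).* Choose $r$ coordinates that include those with $\lambda_l\ne0$. By Theorem 2, these coordinates of the regressors satisfy Assumption C in dimension $r$. The test functions in (A.8), constructed in these coordinates, belong to $\mathcal P_k^{(r)}$. The earlier argument applies.

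*Assumption B(iii).* Since $\sum_j\sum_iH_{ji}^2H_{ii}=\sum_iH_{ii}^2$, it suffices to prove $\max_\kappa\kappa^{-1}\sum_iH_{ii}^2\xrightarrow{p}0$. Leverages increase with the space. We may therefore restrict attention to the spaces $\mathcal P_k^{(r)}$ with $k$ a power of two and dimension $\kappa\le C\bar\kappa_n$.

Let $\nu_0$ be the uniform distribution for trigonometric series and the product arcsine distribution for polynomials. Each of these spaces has a $\nu_0$-orthonormal basis $\mathbf z$ with $\|\mathbf z\|^2\le C\kappa$, made of trigonometric functions or products of Chebyshev polynomials. Put $f=d\mu/d\nu_0$, and choose $c>0$ with $\nu_0(f<c)\le\epsilon$. Define

$$\Gamma=\frac1n\sum_i1(f(X_i)\ge c)f(X_i)^{-1}\mathbf z(X_i)\mathbf z(X_i)'.$$

The matrix $I-E\Gamma$ lies between $0$ and $I$ and has trace at most $C\epsilon\kappa$. Also $E\|\Gamma-E\Gamma\|_F^2\le C\kappa^2/(cn)$. By Markov's inequality and summation over the dyadic values of $k$, all these spaces satisfy $\|\Gamma-I\|_F^2\le C\epsilon\kappa$ with probability at least $1-C\bar\kappa_n/(c\epsilon n)$.

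In this basis $Z'Z/n\ge c\Gamma$. Thus at most $C\epsilon\kappa$ eigenvalues of $Z'Z/n$ lie below $c/2$. Splitting the spectrum at that value writes $H$ as the sum of two projections. One has rank at most $C\epsilon\kappa$, and the other has diagonal entries at most $C\kappa/(cn)$. Hence

$$\frac1\kappa\sum_iH_{ii}^2\le C\epsilon+\frac{C\bar\kappa_n}{cn}.$$

Let $n\to\infty$ and then $\epsilon\to0$. ∎
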